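# Where to stop the sweep: a sharp threshold for conductance in local clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local clustering methods rank the nodes of a network by their proximity to a few seeds and cut the list where conductance is locally smallest. Wang, Tong and Wang (2021) analyzed this rule under the degree-corrected stochastic block model. Their theorem concerns one ranked list, a community of linear size, and degrees above an unspecified multiple of $\log N$. In this paper, we determine when a community is a minimum of conductance. We find an explicit threshold, valid for communities of sublinear size and any number of blocks. Above it, conductance grows linearly with the distance from the community, over all node sets in a wide neighborhood. Below it, the community is not a strict minimum even among sets that differ from it in one node. For a fixed number of blocks, we obtain a necessary and sufficient condition and the exact error exponent of the minimizer. We also show that the earlier theorem fails for a single seed, because PageRank misorders the seed's neighbors. For communities whose conductance is bounded away from one, a different ranking restores its conclusion from one seed, down to the threshold, in time almost linear in the volume of the community.

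## 1 Introduction

Many questions about a large network concern only one of its communities. An analyst may know a few papers from a research area, for example, and want to find the rest without partitioning the whole citation network. Local clustering does this in two stages: it ranks the nodes by their relevance to the known members, called seeds, and then decides how many to keep. In this paper, we study the statistical limits of the standard rule for the second stage, which is to look for a local minimum of conductance.

Most rankings are built from random walks started at the seeds (Spielman and Teng, 2013), with adjusted personalized PageRank (aPPR; Andersen et al., 2006) as the leading example. Kloumann et al. (2017) and Li et al. (2019) studied how walks of different lengths should be weighted under block models. Chen et al. (2020) considered aPPR under the degree-corrected stochastic block model (DC-SBM; Karrer and Newman, 2011) when the community size is known. Avrachenkov et al. (2018) observed that PageRank need not concentrate when seeds are few, since mass leaks through their neighbors. Ha et al. (2021) allowed an arbitrary graph outside the target and proved that $\ell_1$-regularized PageRank covers a target of size $n_1$ if its internal degrees are of order at least $\sqrt{n_1\log n_1}$. Their exact recovery result is for targets of bounded size.

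Less is known about the second stage. Conductance performs well empirically (Yang and Leskovec, 2015), and van Laarhoven and Marchiori (2016) described its local optima on a given graph. To our knowledge, the strongest result on its minima under the DC-SBM is Theorem 1 of Wang, Tong and Wang (2021), henceforth WTW. It states that conductance along the aPPR list has a well separated local minimum at the true size. It assumes a fixed number of blocks of linear size, degrees above a large multiple of $\log N$, and a separation condition. For global community detection, by contrast, sharp thresholds and error exponents are available (Abbe and Sandon, 2015; Abbe et al., 2016; Mossel et al., 2016; Gao et al., 2018). Those results describe optimal estimators and do not say when conductance succeeds.

We give such a theory for conductance. Theorem 1 compares the target with all nearby sets at once, permits small targets and many blocks, and replaces the degree and separation conditions of WTW by sharp ones. Theorem 2 resolves the critical window when the blocks are fixed, and gives the error of the minimizer for degrees that diverge arbitrarily slowly. To turn these results into a procedure we must change the ranking, since Proposition 1 shows that the theorem of WTW is false for one seed. Theorem 3 provides a local algorithm that reaches our threshold from one seed, without knowing the size of the target.

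The paper proceeds as follows. Section 2 presents the model, the results and the algorithm. Section 3 evaluates the threshold in three examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methods and theoretical guarantees

### 2.1 The DC-SBM with a target of any size

A map $g:[N]\to[K]$ divides the nodes into $K\ge2$ blocks of sizes $n_1,\dots,n_K$. The target $I$ is block 1. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$\bar A_{uv}=\theta_u\theta_vB_{g(u)g(v)}\le 1,$$
where the $\theta_u>0$ sum to $n_k$ over block $k$. The same formula defines $\bar A_{uu}$. All parameters may depend on $N$, and "w.h.p." means with probability tending to one as $N\to\infty$.

Write $A(U,V)=\sum_{u\in U,v\in V}A_{uv}$, $d_u=A(u,[N])$ and $\operatorname{vol}(\mathcal C)=\sum_{u\in\mathcal C}d_u$. The conductance of a set is
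$$\phi(\mathcal C)=1-\frac{A(\mathcal C,\mathcal C)}{\operatorname{vol}(\mathcal C)},$$
with $\phi=1$ at zero volume. A bar indicates that $A$ is replaced by $\bar A$. Let
$$\beta_k=\frac{n_1B_{k1}}{\sum_l n_lB_{kl}},\qquad \gamma=\beta_1=1-\bar\phi(I),\qquad \lambda=\min_u\bar d_u,\qquad \mu=\gamma\lambda .$$
Thus $\beta_k$ is the share of its expected degree that a node in block $k$ sends to the target. For constants $M\ge1$ and $\delta\in(0,1/2)$, we use the following conditions.

- **(a.1)** $\bar d_u\le M\lambda$ and $\bar A_{uv}\le M\mu/n_1$ for all $u,v$.
- **(a.2)** $\mu\to\infty$ and $\mu\ge M^{-1}\log(N/n_1)$.
- **(a.3)** $\beta_k\le(1/2-\delta)\gamma$ for all $k\ge2$.

Condition (a.1) says that expected degrees are comparable and that no part of the graph is much denser than the target.

WTW work in what we call the *fixed-block setting*. There $B=\rho_NS$ with $K$ and $S$ fixed, $\rho_N\to0$, $n_k/N\to\tau_k>0$, and the $\theta_u$ lie between two positive constants. They assume
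$$S_{11}\min_{k>1}\tilde S_k>2\tilde S_1\max_{k>1}S_{1k},\qquad\text{where }\tilde S_k=\sum_lS_{kl}\tau_l. \tag{1}$$
Since $\beta_k\to\tau_1S_{1k}/\tilde S_k$, their assumptions imply (a.1)–(a.3) as soon as $\lambda\to\infty$.

### 2.2 Adjusted personalized PageRank from one seed

Let $P_{uv}=A_{uv}/d_u$, let $\pi$ be a probability vector supported on seeds in $I$, and fix $\alpha\in(0,1)$. The aPPR score of $u$ is
$$p_u^*=\frac{\alpha}{d_u}\sum_{j\ge0}(1-\alpha)^j(\pi^\top P^j)_u .$$
For any ranking, let $\mathcal C_n$ be the set of its first $n$ nodes. Theorem 1 of WTW assumes the fixed-block setting, condition (1), and $\lambda\ge C\log N$ for a large constant $C$. It asserts that the aPPR ranking satisfies
$$\phi(\mathcal C_n)-\phi(\mathcal C_{n_1})\ge \Omega_P(|n-n_1|)/N\qquad\text{uniformly for }n\le n_1+\Omega(N). \tag{2}$$
Their analysis of conductance is carried out on the event $\mathcal C_{n_1}=I$. The next result shows that both this event and (2) can fail under their assumptions.

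**Proposition 1.** *Take two blocks of size $N/2$, $\theta_u\equiv1$, $\rho_N=N^{-1/4}$, $S_{11}=S_{22}=3/2$ and $S_{12}=1/2$. Rank by aPPR from one seed in $I$. Then w.h.p. $\mathcal C_{n_1}\neq I$, and*
$$\phi(\mathcal C_{n_1})>\phi(\mathcal C_{n_1+1})>\dots>\phi(\mathcal C_{n_1+h})\qquad\text{for some }h=(1/4+o(1))N^{3/4}.$$

The cause is the leakage noted by Avrachenkov et al. (2018). We therefore study conductance first without reference to a ranking.

### 2.3 Conductance

A node lowers the conductance of $\mathcal C$ by joining it when more than a fraction $(1-\phi(\mathcal C))/2$ of its edges lead into $\mathcal C$. At the target, this fraction is close to $\gamma/2$. The large deviation exponent for node $u$ to fall on the wrong side of it is
$$J_u=\bar d_u\left\{1-e^{-\mathrm{KL}(\gamma/2\,\|\,\beta_{g(u)})}\right\},$$
where $\mathrm{KL}(x\|\beta)=x\log\frac x\beta+(1-x)\log\frac{1-x}{1-\beta}\in[0,\infty]$. Define
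$$\Xi(x)=\sum_{u=1}^Ne^{-xJ_u}.$$

**Theorem 1.** *Under the DC-SBM, assume (a.1) and (a.2), and fix $\varepsilon\in(0,1)$.*

*(a) Suppose that (a.3) holds and $\Xi(1-\varepsilon)\to0$. There are $c,r>0$, depending only on $M,\delta,\varepsilon$, such that w.h.p.*
$$\phi(\mathcal C)-\phi(I)\ \ge\ c\,\gamma\,\frac{|\mathcal C\triangle I|}{|\mathcal C\cup I|} \tag{3}$$
*simultaneously for all nonempty sets $\mathcal C$ with $|\mathcal C\setminus I|\le rn_1$.*

*(b) Suppose in addition that $\mu/\log(eN/n_1)\to\infty$, and fix $\eta>0$. With $c$ also depending on $\eta$, w.h.p. (3) holds for all nonempty $\mathcal C$ such that*
$$\bar\phi(\mathcal C\cup I)-\bar\phi(I)\ge\eta\gamma\,|\mathcal C\setminus I|/|\mathcal C\cup I|.$$

*(c) Conversely, suppose that (a.3) holds, $\mu=o(n_1)$ and $\Xi(1+\varepsilon)\to\infty$. Then w.h.p. some node $u$ satisfies $\phi(I\triangle\{u\})\le\phi(I)$. The same conclusion holds if instead $\beta_k\ge(1/2+\delta)\gamma$ for some $k\ge2$.*

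The proof, in Appendix A.3, writes the change in conductance exactly as a sum of single-node terms and an interaction term. The former determine the threshold, and the latter is controlled for all sets at once. Three remarks are in order.

a) Part (a) gives (2) for every ranking with $\mathcal C_{n_1}=I$, however that ranking depends on the graph. The degree condition of WTW implies $\Xi(1/2)\to0$, because $J_u$ is of order at least $\mu$ (Lemma 1).

b) Part (c) shows that neither the constant in the degree condition nor the factor $1/2$ in (a.3) can be improved. In the fixed-block setting, $\mu=o(n_1)$ is just $\rho_N\to0$. The theorem also allows $\gamma\to0$, as happens when $S$ is fixed and $n_1=o(N)$.

c) Part (b) identifies the width that (2) leaves unspecified: the minimum extends as far as it does in the population.

In the setting of WTW, we can remove $\varepsilon$ from the threshold and describe what happens below it.

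**Theorem 2.** *In the fixed-block setting, assume that $S$ has positive entries, (a.3) holds, and $\lambda\to\infty$.*

*(a) There is a constant $r>0$ for which the following are equivalent:*

- *(i) w.h.p. $I$ is the unique minimizer of $\phi$ among nonempty sets with $|\mathcal C\setminus I|\le rn_1$;*
- *(ii) w.h.p. $\phi(I\triangle\{u\})>\phi(I)$ for every node $u$;*
- *(iii) $\Xi(1)=o(\sqrt\lambda)$.*

*(b) For each $\varepsilon\in(0,1)$ there is $r>0$ such that w.h.p. every minimizer $\hat{\mathcal C}$ of $\phi$ over $\{\mathcal C:|\mathcal C\triangle I|\le rn_1\}$ satisfies $|\hat{\mathcal C}\triangle I|\le\Xi(1-\varepsilon)$. If $\Xi(1+\varepsilon)\to\infty$, then w.h.p. it also satisfies $|\hat{\mathcal C}\triangle I|\ge\Xi(1+\varepsilon)$.*

Part (a) is modeled on the theorem of Mossel et al. (2016) that exact recovery of a planted bisection is governed by single-node majorities.

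### 2.4 Local clustering from one seed

We now construct a ranking to which Theorem 1 applies. It discards short walks, which cause the failure in Proposition 1. Longer walks receive signed weights, chosen so that their sum estimates the expected one-step vector $\bar A\pi$ up to scale.

Given an integer $\omega$, call a size $n$ *admissible* if $\phi(\mathcal C_n)\le1-1/\omega$ and $\phi(\mathcal C_n)\le\phi(\mathcal C_m)$ for every $m\le(1+1/\omega)n$ in the list. This makes precise the idea of a clear local minimum in a conductance plot.

> **Algorithm 1: Local clustering with filtered walks**
>
> **Input:** the neighbor lists of the graph, a preference vector $\pi$, and an integer $\omega$.
>
> 1. Set $\Lambda=\omega\sum_u\pi_ud_u$, $W=A/\Lambda$ and $\nu=2$.
> 2. Set $\ell=\lceil\omega^{-7}\log\nu\rceil$, $L=\omega^6\ell$ and $\xi=100^{-L}/\nu$. Expand
> $$f(x)=x\sum_{i=\ell}^L\binom Li x^{2i}(1-x^2)^{L-i}=\sum_{j\le 2L+1}a_jx^j .$$
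> 3. Compute $x_0=\pi$ and $x_{j+1}=W[x_j]$ for $j\le 2L$, where $[\cdot]$ sets entries below $\xi$ to zero. Let $y=\sum_ja_jx_j$.
> 4. Rank the nodes with $y_u>0$ by decreasing $y_u/d_u$. If no $n\le\nu/\omega^2$ is admissible, double $\nu$ and return to step 2. Otherwise set $\mathcal C=\mathcal C_n$ for the smallest admissible $n$.
> 5. Replace $\mathcal C$ by $\{u:2A(u,\mathcal C)>(1-\phi(\mathcal C))d_u\}$ until it stops changing.
>
> **Output:** the cluster $\mathcal C$ and the ranking by $A(u,\mathcal C)/d_u$, with nodes of score zero implicitly placed last.

The truncation in step 3 follows Spielman and Teng (2013). Step 5 is the update of van Laarhoven and Marchiori (2016), without their regularization and seed constraint.

**Theorem 3.** *Assume the conditions of Theorem 1(a) and $\gamma\ge\delta$. Let $\pi$ be any nonrandom probability vector supported on $I$, and let $\omega\to\infty$ with $\omega^7=o(\log\log N)$. Then w.h.p. Algorithm 1 returns exactly $I$, using $\lambda n_1^{1+o(1)}$ arithmetic operations and degree or neighbor queries. Moreover, for constants $c,r>0$, w.h.p. its output ranking satisfies $\mathcal C_{n_1}=I$ and*
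$$\phi(\mathcal C_n)-\phi(\mathcal C_{n_1})\ge c\,|n-n_1|/n_1\qquad\text{for all }1\le n\le(1+r)n_1 .$$

In particular, this ranking satisfies (2) under the assumptions of WTW, for any number of seeds.

## 3 Case studies

**Two equal blocks.** Let $\theta_u\equiv1$, let the edge probability within blocks be three times that between blocks, and let $\lambda\to\infty$ with $\lambda=o(N)$. Then $\gamma=3/4$ and $\beta_2=1/4$. The smaller exponent is $J_u=j\lambda$, where $j=1-e^{-\mathrm{KL}(3/8\|1/4)}\approx1/26.75$. By Theorem 2, the target is w.h.p. a strict local minimum if and only if
$$j\lambda-\log N+\tfrac12\log\log N\to\infty .$$
Exact recovery by other methods is possible once $\lambda$ exceeds about $7.46\log N$ (Abbe et al., 2016). Conductance therefore needs about 3.6 times as many edges as an optimal method here.

For nonempty $T\subseteq I^c$, the difference $\bar\phi(I\cup T)-\bar\phi(I)$ has the sign of $1/3-|T|/n_1$. By Theorem 1(b), inequality (3) holds with any fixed $r<1/3$. By Chebyshev's inequality, it fails for $r>1/3$.

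**Blocks with unequal degrees.** Take three equal blocks, and let $S$ have rows $(3,2,1)$, $(2,9,1)$ and $(1,1,3)$. Condition (1) fails. However, $\gamma=1/2$, $\beta_2=1/6$ and $\beta_3=1/5$, so (a.3) holds.

**Many small blocks.** Take equal blocks of size $n_1=N^a$ with $0<a<1$, and $\theta_u\equiv1$. Each node keeps a fixed share $\gamma\in(0,1)$ of its expected degree in its own block and spreads the rest evenly. Then $J_u=(1-o(1))\lambda$ outside the target. Inside it, $J_u=j_1\lambda$ with $j_1=1-e^{-\mathrm{KL}(\gamma/2\|\gamma)}$. The threshold is
$$\lambda=\max\{1,a/j_1\}\log N .$$
At any constant multiple of $\log N$ above it, Algorithm 1 recovers the target from one seed in $N^{a+o(1)}$ operations, even if most edges of the target point outside it.

## 4 Discussion

In this paper, we have shown that the success of conductance under the DC-SBM is decided by whether any node falls on the wrong side of the fraction $\gamma/2$. This one event gives the threshold, the critical window and the error exponent. The threshold belongs to conductance and can lie strictly above the information-theoretic one, as the first case study shows.

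Several limitations remain. Condition (a.1) excludes heavy-tailed expected degrees. Theorem 3 requires $\gamma$ to be bounded below, although Theorem 1 does not, and it treats seeds chosen independently of the edges. Finally, the constants in Algorithm 1 were chosen to simplify the proof, and we make no claim about its speed on networks of moderate size.

## Appendix A: Proofs of the main results

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Let $\sigma_u=1$ for $u\in I$ and $\sigma_u=-1$ otherwise, and put
$$t=\gamma/2,\qquad \hat\gamma=1-\phi(I),\qquad X_u=A(u,I),$$
$$Z_u=\sigma_u(X_u-td_u),\qquad \Delta_u=\sigma_u(2X_u-\hat\gamma d_u).$$
Within $I$, the $\theta_v$ average to one and are proportional to $\bar d_v$. Hence (a.1) gives
$$M^{-1}\le\theta_v\le M\quad\text{and}\quad \bar A_{uv}=\beta_{g(u)}\bar d_u\theta_v/n_1\qquad\text{for }v\in I,\ u\in[N]. \tag{S.1}$$

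Define
$$\Psi(\mathcal C)=\hat\gamma\operatorname{vol}(\mathcal C)-A(\mathcal C,\mathcal C)=\operatorname{vol}(\mathcal C)\{\phi(\mathcal C)-\phi(I)\}.$$
Given $\mathcal C$, write $U=I\setminus\mathcal C$, $V=I\cap\mathcal C$ and $T=\mathcal C\setminus I$. Substituting $\mathbf 1_{\mathcal C}=\mathbf 1_I+\mathbf 1_T-\mathbf 1_U$ gives
$$\Psi(\mathcal C)=\sum_{u\in U\cup T}\Delta_u-A(U,U)-A(T,T)+2A(U,T)\ \ge\ \Psi(V)+\Psi(I\cup T). \tag{S.2}$$
Likewise, if $\mathcal C$ and $\mathcal C'=\mathcal C\triangle\{u\}$ have positive volume, then
$$\operatorname{vol}(\mathcal C')\{\phi(\mathcal C')-\phi(\mathcal C)\}=\pm\{2A(u,\mathcal C)-(1-\phi(\mathcal C))d_u\}, \tag{S.3}$$
with the plus sign when $u\in\mathcal C$.

### A.1 Proof of Proposition 1

Let $v_0$ be the seed, and note that $\lambda=N^{3/4}$. By Chernoff bounds, w.h.p. all degrees into each block, and all numbers of common neighbors of two nodes, are $1+o(1)$ times their means. Thus $NP^2_{uv_0}=1+\sigma_u/4+o(1)$ uniformly for $u\ne v_0$, while $P^2_{v_0v_0}=O(1/\lambda)$.

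The last entry contributes only $O(\lambda^{-2})=o(1/N)$ to $P^3_{uv_0}$. By induction, for each fixed $j\ge3$,
$$NP^j_{uv_0}=1+\sigma_u2^{-j}+o(1)\qquad\text{uniformly in }u .$$
Since $P$ is stochastic, $\max_uP^j_{uv_0}\le\max_uP^3_{uv_0}=O(1/N)$ for all $j\ge3$.

By reversibility, $d_{v_0}p^*_u/\alpha=\sum_j(1-\alpha)^jP^j_{uv_0}$. This is at least $c/\lambda$ at the seed and its neighbors. At every other node it equals
$$N^{-1}\Big\{\sum_{j\ge2}(1-\alpha)^j(1+\sigma_u2^{-j})+o(1)\Big\}.$$
The ranking therefore lists the seed and its neighbors, then the rest of $I$, then the rest of block 2. The seed has $h=(1/4+o(1))\lambda$ neighbors in block 2, so $\mathcal C_{n_1}\ne I$.

For $n_1\le n<n_1+h$, the next node $u$ lies in $I$, and $\mathcal C_n$ misses at most $h$ nodes of $I$. Hence $2A(u,\mathcal C_n)\ge2(X_u-h)=(1+o(1))\lambda$. Since $|\mathcal C_n\triangle I|=o(N)$, we also have $(1-\phi(\mathcal C_n))d_u=(3/4+o(1))\lambda$. By (S.3), $\phi(\mathcal C_{n+1})<\phi(\mathcal C_n)$. ∎

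### A.2 Properties of the exponent and concentration bounds

We first show that $J_u$ is stable under small changes of $t$. Write $J_u(x)=\bar d_u\{1-e^{-\mathrm{KL}(x\|\beta_{g(u)})}\}$.

**Lemma 1.** *Under (a.3), $c\mu\le J_u\le\bar d_u$. If $|x-t|\le\eta t$ with $\eta\le\delta$, then $\mathrm{KL}(x\|\beta_{g(u)})$ and $J_u(x)$ are within a factor $1\pm25\eta/\delta$ of their values at $t$.*

*Proof.* Let $\beta=\beta_{g(u)}$. If $\beta\in\{0,1\}$, the divergence is infinite and $J_u(x)=\bar d_u$. Otherwise let $\psi(x)=\mathrm{KL}(x\|\beta)$. On $[t/2,3t/2]$ we have $2/(3t)\le\psi''\le8/t$.

Since $|\beta-t|\ge2\delta t$, there is a point $x_0$ between $t$ and $\beta$ with $|x_0-t|=\delta t$. Taylor expansion at $x_0$ gives $\psi(t)\ge\delta^2t/3$, and hence $J_u\ge c\mu$. Expansion at $t$ gives
$$0\le\psi(x_0)\le\psi(t)-\delta t|\psi'(t)|+4\delta^2t,$$
so $t|\psi'(t)|\le13\psi(t)/\delta$. Therefore
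$$|\psi(x)-\psi(t)|\le\eta t|\psi'(t)|+4\eta^2t\le25\eta\,\psi(t)/\delta .$$
This relative bound passes to $J_u(x)$, because $1-e^{-y}$ is increasing, concave and zero at $y=0$. ∎

For $\kappa\in(0,1)$, call a node $u$

- *$\kappa$-good* if $Z_u>\kappa(\gamma d_u+\mu)$ and $d_u>\kappa\lambda$;
- *$\kappa$-bad* if $Z_u<-\kappa(\gamma d_u+\mu)$.

**Lemma 2.** *Assume (a.1)–(a.3), and fix $\varepsilon\in(0,1)$ and $R>0$.*

*(a) There is $\kappa>0$ such that $\mathbb P(u\text{ is not }\kappa\text{-good})\le e^{-(1-\varepsilon)J_u}$ for all $u$.*

*(b) If $\mu=o(n_1)$, there is $\kappa>0$ such that $\mathbb P(u\text{ is }\kappa\text{-bad})\ge e^{-(1+\varepsilon)J_u}$ for all $u$ with $\mathrm{KL}(t\|\beta_{g(u)})\le R$.*

*Proof.* Let $\beta=\beta_{g(u)}$, and let $\eta>0$ be a small constant.

(a) Put $x=t(1+\sigma_u\eta)$. The event $Z_u\le\eta td_u$ is the event $\sigma_u(X_u-xd_u)\le0$. For real $s$,
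$$\mathbb Ee^{s(X_u-xd_u)}\le\exp\big\{1-\bar d_u[1-e^{-sx}(1-\beta+\beta e^s)]\big\},$$
where the added 1 accounts for the missing diagonal entry. Since $\sigma_u(\beta-x)>0$, the infimum of $e^{-sx}(1-\beta+\beta e^s)$ over $\sigma_us\le0$ is $e^{-\mathrm{KL}(x\|\beta)}$. Thus $\mathbb P(Z_u\le\eta td_u)\le e^{1-J_u(x)}$. A Chernoff bound also gives
$$\mathbb P(d_u\le\eta\lambda)\le\exp\{1-\bar d_u(1-\eta-\eta\log(1/\eta))\}.$$
By Lemma 1 and $\mu\to\infty$, these two bounds sum to at most $e^{-(1-\varepsilon)J_u}$ when $\eta$ is small. Outside the two events, $u$ is $(\eta^2/4)$-good.

(b) Put $x=t(1-\sigma_u\eta)$ and $\zeta=e^{-\mathrm{KL}(x\|\beta)}\ge e^{-2R}$. Under a new law $\mathbb Q$, let the edges at $u$ be independent with probabilities
$$q_v=\frac{\zeta x}{\beta}\bar A_{uv}\quad(v\in I),\qquad q_v=\frac{\zeta(1-x)}{1-\beta}\bar A_{uv}\quad(v\notin I).$$
All $q_v$ and $\bar A_{uv}$ are $O(\mu/n_1)=o(1)$. For $v\in I$ this follows from (S.1). For $v\notin I$, use (a.1) and $R\ge\frac12\log\frac1{1-\beta}-\log2$.

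The function $G(q,p)=q\log(q/p)-q+p$ satisfies
$$\mathrm{KL}(q\|p)\le G(q,p)+\frac{(q-p)^2}{1-p},\qquad G(q,p)\ge\frac{(q-p)^2}{2\max(p,q)} .$$
It follows that
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le(1+o(1))\sum_vG(q_v,\bar A_{uv})=(1+o(1))\,\bar d_u(1-\zeta)=(1+o(1))J_u(x).$$

Under $\mathbb Q$, the variable $Z_u$ has mean $-\eta t\zeta\bar d_u+O(1)$ and variance $O(\mu)$, and $\gamma d_u\le2M\mu$ with probability $1-o(1)$. For small $\kappa$, the event $F$ that $u$ is $\kappa$-bad therefore has $\mathbb Q(F)\to1$, uniformly in $u$. The data processing inequality gives
$$\mathbb Q(F)\log(1/\mathbb P(F))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2 .$$
Lemma 1 completes the proof. ∎

To handle dependence between nodes, we use Finner's (1992) inequality. It states that $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^2)^{1/2}$ for nonnegative functions of independent variables, provided that each variable enters at most two of the functions. Suppose that each event $F_u$ depends only on the edges at $u$, and let $Y=\sum_u\mathbf 1_{F_u}$. Taking $f_u=\exp(-\mathbf 1_{F_u})$ gives $\mathbb Ee^{-Y}\le e^{-2\mathbb EY/5}$. Hence
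$$\mathbb P(Y\le\mathbb EY/5)\le e^{-\mathbb EY/5}. \tag{S.4}$$

**Lemma 3.** *Assume (a.1) and (a.2).*

*(a) For every $\kappa>0$ there is $r\in(0,1/4)$ such that w.h.p. $A(D,D)\le\kappa\mu|D|$ for all $D$ with $|D|\le rn_1$.*

*(b) Write $h=|H\cup I|$. W.h.p., uniformly over $H\subseteq I$,*
$$A(H,H)=\bar A(H,H)+o(\mu h),\qquad \operatorname{vol}(H)=\overline{\operatorname{vol}}(H)+o(\lambda h).$$
*Consequently $\hat\gamma=(1+o(1))\gamma$ and $\Psi(H)=\bar\Psi(H)+o(\mu h)$. If $\mu/\log(eN/n_1)\to\infty$, the same holds uniformly over $H\supseteq I$ with $\bar\phi(H)\ge\bar\phi(I)$.*

*Proof.* (a) Let $|D|=k=xn_1$. The number of edges inside $D$ has mean at most $M\mu xk/2$. It exceeds $\kappa\mu k/2$ with probability at most $(eMx/\kappa)^{\kappa\mu k/2}$. By (a.2), there are at most $(eN/k)^k\le(e^{1+M\mu}/x)^k$ such sets. Once $\kappa\mu\ge4$, the product of these bounds is at most
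$$\big\{e^{1+M\mu}(eM\sqrt x/\kappa)^{\kappa\mu/2}\big\}^k .$$
For small $r$ and $x\le r$, this is at most $e^{-\mu k}$. The sum over $k\ge1$ tends to zero.

(b) In both families, $\bar A(H,H)\le\gamma\,\overline{\operatorname{vol}}(H)\le M\mu h$, and the diagonal changes each mean by at most $h$. Fix $\eta>0$. By Bernstein's inequality, the two errors are at most $\eta\mu h$ and $\eta\lambda h$, except with probability $4e^{-c\mu h}$, where $c=c(\eta,M)$. The first family has $2^{n_1}$ sets, all with $h=n_1$. The second has at most $(eN/n_1)^h$ sets of size $h$. Take a union bound, and let $\eta$ decrease slowly to zero. ∎

### A.3 Proof of Theorem 1

**Part (a).** Take $\kappa$ from Lemma 2(a). Since $\Xi(1-\varepsilon)\to0$, w.h.p. every node is $\kappa$-good. Also $Ne^{-M\lambda}\le\Xi(1-\varepsilon)$, so $\lambda\ge M^{-1}\log N$. A Chernoff bound then gives $\max_ud_u\le C\lambda$ w.h.p.

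Since $\hat\gamma=(1+o(1))\gamma$, every $\kappa$-good node has $\Delta_u\ge2\kappa\mu$ and $\hat\gamma d_u\ge\kappa\mu/2$. Choose $r$ by applying Lemma 3(a) with $\kappa/4$. For either choice $w_u=\Delta_u$ or $w_u=\hat\gamma d_u$, and any set $D$ of at most $rn_1$ good nodes,
$$\sum_{u\in D}w_u-A(D,D)\ge\kappa\mu|D|/4 . \tag{S.5}$$
In particular, $\Psi(I\cup T)\ge c\mu|T|$ when $|T|\le rn_1$. To bound $\Psi(V)$, we consider three cases.

*Case 1: $|U|\le rn_1$.* By (S.2) and (S.5) with $w_u=\Delta_u$, we have $\Psi(V)\ge c\mu|U|$.

*Case 2: $|V|\le rn_1$.* By the definition of $\Psi$ and (S.5) with $w_u=\hat\gamma d_u$, we have $\Psi(V)\ge c\mu|V|$.

*Case 3: $|U|,|V|>rn_1$.* By (S.1),
$$\bar\Psi(V)=\bar A(V,I)-\bar A(V,V)=\bar A(V,U)\ge r^2\mu n_1/M .$$
Lemma 3(b) gives $\Psi(V)\ge c\mu n_1$.

Combining these bounds with (S.2) and $0<\operatorname{vol}(\mathcal C)\le C\lambda|\mathcal C|$, we obtain
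$$\phi(\mathcal C)-\phi(I)\ge c\gamma\,\frac{\min(|U|,|V|)+|T|}{|V|+|T|}.$$
If $|U|\le|V|$, the fraction equals $|\mathcal C\triangle I|/|\mathcal C|$. Otherwise it equals one. In both cases (3) follows.

**Part (b).** The restriction on $|T|$ was used only to bound $\Psi(I\cup T)$. If $|T|>rn_1$, the hypothesis gives $\bar\Psi(I\cup T)\ge\eta\mu|T|$, and $|I\cup T|\le(1+1/r)|T|$. Lemma 3(b) yields $\Psi(I\cup T)\ge\eta\mu|T|/2$, and the preceding argument applies.

**Part (c).** Choose $R$ with $(1+\varepsilon)(1-e^{-R})>1$. If $\mathrm{KL}(t\|\beta_{g(u)})\le R$, let $F_u$ be the event that $u$ is $\kappa$-bad, with $\kappa$ from Lemma 2(b). Otherwise let $F_u=\{d_u=0\}$, which has probability $e^{-(1+o(1))\bar d_u}$. In both cases $\mathbb P(F_u)\ge e^{-(1+\varepsilon)J_u}$.

By (S.4), some $F_u$ occurs w.h.p. Since $\hat\gamma=(1+o(1))\gamma$, that node has $\Delta_u\le0$, and (S.3) gives the claim.

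If instead $\beta_k\ge(1/2+\delta)\gamma$, fix a node $u$ in block $k$. The means of $X_u$ and $d_u$ diverge, so w.h.p. $X_u/d_u=(1+o(1))\beta_k>\hat\gamma/2$. Hence $\Delta_u<0$. ∎

### A.4 Proof of Theorem 2

Here (a.1) and (a.2) hold, $\mu\asymp J_u\asymp\lambda$, and every $\beta_k$ is bounded away from 0 and 1.

**Part (a).** By passing to subsequences, we may treat $\lambda>\log^2N$ and $\lambda\le\log^2N$ separately. In the first case $\Xi(1/2)\to0$, so all three statements hold by Theorem 1(a). Assume from now on that $\lambda\le\log^2N$. Clearly (i) implies (ii).

*Equivalence of (ii) and (iii).* For a node $u$ with $\beta=\beta_{g(u)}$, let
$$s=\Big|\log\frac{t(1-\beta)}{\beta(1-t)}\Big|\asymp1,\qquad c_v=\sigma_u(\mathbf 1\{v\in I\}-t).$$
Then $Z_u=\sum_vc_vA_{uv}$, and direct calculation gives
$$\sum_v\bar A_{uv}(e^{-sc_v}-1)=-J_u,\qquad \sum_v\bar A_{uv}c_ve^{-sc_v}=0 .$$
Since $\bar A_{uv}=O(\lambda/N)$, we have $\log\mathbb Ee^{-sZ_u}=-J_u+O(\lambda^2/N)$.

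Let $\mathbb Q$ have density proportional to $e^{-sZ_u}$. Under $\mathbb Q$, the variable $Z_u$ is a sum of independent bounded terms, with mean $O(\lambda^2/N)$ and variance of order $\lambda$. By the Berry–Esseen theorem, it falls in any unit interval with probability at most $C/\sqrt\lambda$. For a large constant $R$, it falls in $[-R,-1]$ with probability at least $c/\sqrt\lambda$. Hence, for $z=\pm1$ and uniformly in $u$,
$$\mathbb P(Z_u\le z)=(1+o(1))\,e^{-J_u}\,\mathbb E_{\mathbb Q}\big[e^{sZ_u}\mathbf 1\{Z_u\le z\}\big]\asymp e^{-J_u}/\sqrt\lambda . \tag{S.6}$$

Chebyshev's inequality gives $\hat\gamma-\gamma=O_P(N^{-1/2})$, and all degrees are $O(\log^2N)$ w.h.p. Thus $\max_u|\Delta_u-2Z_u|\le1$ w.h.p. By (S.3), statement (ii) says that w.h.p. all $\Delta_u$ are positive.

If (iii) holds, then (ii) follows from (S.6) with $z=1$ and a union bound. If (iii) fails, apply (S.4) and (S.6) with $z=-1$. Along a subsequence, some $Z_u\le-1$ with probability bounded away from zero, so (ii) fails.

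*Statements (ii) and (iii) imply (i).* By Hölder's inequality, $\Xi(7/8)\le N^{1/8}\Xi(1)^{7/8}\le N^{1/4}$. By Lemma 2(a), choose $\kappa$ such that $p_u=\mathbb P(u\text{ is not }2\kappa\text{-good})\le e^{-7J_u/8}$. Let $\mathcal B$ be the set of nodes that are not $\kappa$-good.

We claim that w.h.p. no two nodes of $\mathcal B$ are within distance two. Fix distinct $u,v,w$. Consider the event that $u\in\mathcal B$ for some choice of $A_{uv}$ and $A_{uw}$, with the other edges held fixed. It implies that $u$ is not $2\kappa$-good, since two edges change $Z_u$ and $d_u$ by at most two. This event, its counterpart for $v$, and the edges among $u,v,w$ are independent. The probability that the claim fails is therefore at most
$$\sum_{u\ne v}p_up_v\{\bar A_{uv}+(\bar A^2)_{uv}\}\le CN^{1/2}\lambda^2/N\to0 .$$

Now let $0<|D|\le rn_1$ and $D'=D\setminus\mathcal B$, with $r$ as in (S.5). The claim gives $A(D,D)\le A(D',D')+2|D'|$. By (ii), all $\Delta_u$ are positive, and hence so are all $d_u$. For either choice of $w_u$, (S.5) gives
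$$\sum_{u\in D}w_u-A(D,D)\ge\sum_{u\in D\cap\mathcal B}w_u+(\kappa\mu/4-2)|D'|>0 .$$
Thus $\Psi(I\cup T)>0$ for $0<|T|\le rn_1$. The three cases in Appendix A.3 likewise give $\Psi(V)>0$ for $\emptyset\ne V\subsetneq I$. Since $\Psi(\emptyset)=\Psi(I)=0$, inequality (S.2) proves (i).

**Part (b).** Take $\kappa$ from Lemma 2(a) with $\varepsilon/4$, and take $r$ as in (S.5). Let $\mathcal B$ be the set of nodes that are not $\kappa$-good, and put $Y=\sum_{u\in\mathcal B}(\mu+2d_u)$. Since $|\Delta_u|\le2d_u$, (S.2) and Lemma 3(a) give
$$\Psi(\mathcal C)\ge\kappa\mu|\mathcal C\triangle I|/4-Y\qquad\text{whenever }|\mathcal C\triangle I|\le rn_1 . \tag{S.7}$$
The $L^{4/\varepsilon}$ norm of $d_u$ is $O(\lambda)$. By Hölder's inequality and $\min_uJ_u\to\infty$,
$$\mathbb EY\le C\lambda\sum_u\mathbb P(u\in\mathcal B)^{1-\varepsilon/4}\le C\lambda\,\Xi(1-\varepsilon/2)=o(\mu\,\Xi(1-\varepsilon)).$$
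A minimizer has $\Psi(\hat{\mathcal C})\le0$. By Markov's inequality, w.h.p. the set $\hat D=\hat{\mathcal C}\triangle I$ satisfies $|\hat D|\le\Xi(1-\varepsilon)=o(N)$.

For the lower bound, note that $Y=o(\lambda N)$ w.h.p., and that $\operatorname{vol}(\hat{\mathcal C})\ge c\lambda N$ by Lemma 3(b). Thus (S.7) gives $1-\phi(\hat{\mathcal C})=\gamma+o(1)$.

Take $\kappa'$ from Lemma 2(b) with $\varepsilon/2$, and with $R$ large enough to cover all blocks. By (S.4), w.h.p. at least $\Xi(1+\varepsilon/2)/5$ nodes are $\kappa'$-bad. If such a node $u$ is not in $\hat D$, compare $\hat{\mathcal C}$ with the feasible set $\hat{\mathcal C}\triangle\{u\}$. By (S.3),
$$0\le2Z_u+2A(u,\hat D)+o(1)d_u,\qquad\text{so}\qquad A(u,\hat D)\ge\kappa'\mu .$$
If there were $|\hat D|+1$ such nodes, their union $H$ with $\hat D$ would have size $o(N)$ and satisfy $A(H,H)>\kappa'\mu|H|$. This contradicts Lemma 3(a). Hence at most $2|\hat D|$ nodes are $\kappa'$-bad, and
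$$|\hat D|\ge\Xi(1+\varepsilon/2)/10\ge\Xi(1+\varepsilon).\qquad∎$$

### A.5 Proof of Theorem 3

As in Appendix A.3, $\lambda\ge M^{-1}\log N$. Also $n_1\ge\mu\ge\delta\lambda$. Hence $\omega^7=o(\log\lambda)$ and $\omega^7=o(\log n_1)$.

Let $E=A-\bar A$. We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Suppose a symmetric $N\times N$ matrix has independent centered entries bounded by one, and the variances in each row sum to at most $v$. Then its norm exceeds $C\sqrt v+s$ with probability at most $Ne^{-s^2/C}$.

Apply this to $A-\mathbb EA$, which differs from $E$ by a diagonal matrix of norm at most one. Together with Appendix A.3 and Markov's inequality, it shows that w.h.p., for all $u$,
$$\kappa\lambda\le d_u\le C\lambda,\qquad Z_u,\Delta_u\ge c\lambda,\qquad \|E\|\le C\sqrt\lambda,\qquad \sum_{v\in I}|d_v-\bar d_v|\le\omega n_1\sqrt\lambda . \tag{S.8}$$
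On this event $\kappa\omega\lambda\le\Lambda\le C\omega\lambda$, and the row sums of the symmetric matrix $W$ are at most one.

The next lemma is a walk count of the kind used by Erdős et al. (2013). The subsequent expansion of a polynomial in $A$ into signal and noise is related to those of Mukherjee and Zhang (2022) and Mao and Zhang (2023).

**Lemma 4.** *For a nonrandom vector $z$ and $1\le j\le M\lambda-1$,*
$$\mathbb E\|\bar AE^jz\|\le\|z\|_1\,M\lambda\,n_1^{-1/2}\,\{4M\lambda(j+1)\}^{j/2}.$$

*Proof.* By the triangle inequality, we may take $z$ to be the indicator of one node. By (a.1), the entries of $\bar A^2$ are at most $M^2\lambda^2/n_1$. Therefore $\mathbb E\|\bar AE^jz\|^2$ is at most $M^2\lambda^2/n_1$ times
$$\sum\Big|\mathbb E\prod_{\text{steps }uv}E_{uv}\Big|,$$
where the sum is over pairs of $j$-step walks from that node, with loops allowed.

A term vanishes unless each of its non-loop edges is used at least twice. In that case there are $i\le j$ distinct non-loop edges. Each contributes a factor of at most $\bar A_{uv}$, and each loop contributes at most one.

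Call a step new if it is the first use of a non-loop edge. There are at most $4^j$ choices for the set of positions of new steps. Summing over the endpoint of a new step contributes at most $M\lambda$. Every other step has at most $j+1$ choices. Since $(M\lambda)^i(j+1)^{2j-i}\le\{M\lambda(j+1)\}^j$, the sum is at most $\{4M\lambda(j+1)\}^j$. Jensen's inequality completes the proof. ∎

**Lemma 5.** *Let $\bar\theta=\sum_u\pi_u\theta_u$ and $X=A\mathbf 1_I$. W.h.p., for all $n_1\le\nu\le4\omega^2n_1$, the vector $y$ in step 3 satisfies*
$$\big\|(n_1\Lambda/\bar\theta)\,y-X\big\|\le C\omega^{-2}\lambda\sqrt{n_1}.$$

*Proof.* On $[-1,1]$ we have $f(x)=x\,\mathbb P\{\mathrm{Bin}(L,x^2)\ge\ell\}$. We use three properties:
$$|f(x)-x|\le3\omega^{-3},\qquad |f(x)|\le(2\omega^3|x|)^i\quad(0\le i\le2\ell),\qquad \sum_j|a_j|\le3^L. \tag{S.9}$$
The first is immediate when $x^2\le2\omega^{-6}$. Otherwise Chebyshev's inequality gives $|f(x)-x|\le4/(L|x|)\le3\omega^{-3}$. The second follows from $|f(x)|\le\min\{1,(eLx^2/\ell)^\ell\}$. The third follows from $\sum_i\binom Li2^{L-i}=3^L$.

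Write $\pi=(\bar\theta/n_1)\mathbf 1_I+z$. By (S.1), $\bar Az=0$ and $\|z\|_1\le1+M$. We bound three errors.

*The block component.* By (S.9),
$$(\bar\theta/n_1)\,\|(f(W)-W)\mathbf 1_I\|\le3M\omega^{-3}n_1^{-1/2}.$$

*The remainder.* Telescoping and $\bar Az=0$ give
$$A^{2\ell}z=E^{2\ell}z+\sum_{j=1}^{2\ell-1}A^{2\ell-1-j}\bar AE^jz .$$
For $i\le2\ell$, the function $f_i(x)=f(x)/x^i$ is a polynomial. On (S.8), property (S.9) gives $\Lambda^{-i}\|f_i(W)\|\le b^i$, where $b=2\omega^2/(\kappa\lambda)$ is nonrandom. Multiplying the last display by $\Lambda^{-2\ell}f_{2\ell}(W)$ yields
$$\|f(W)z\|\le(b\|E\|)^{2\ell}\|z\|+\sum_{j=1}^{2\ell-1}b^{j+1}\|\bar AE^jz\|.$$
Since $b\|E\|\le\lambda^{-1/4}$ and $\omega^7=o(\log\lambda)$, the first term is at most $C\lambda^{-\ell/2}\le C/\nu\le C/n_1$.

The sum increases with $\ell$, so it suffices to bound it at the largest $\nu$. There $2\ell\le C\omega^{-7}\lambda$. By Lemma 4, its expectation is at most
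$$C\omega^2n_1^{-1/2}\sum_{j=1}^{2\ell-1}\{C\omega^4(j+1)/\lambda\}^{j/2}\le C\omega^4(\lambda n_1)^{-1/2}.$$
For the last step, each expression in braces is at most $1/4$, so the $j$th term is at most $2^{1-j}\{C\omega^4(j+1)/\lambda\}^{1/2}$. By Markov's inequality, w.h.p. $\|f(W)z\|\le\omega^{-3}n_1^{-1/2}$ for all the stated $\nu$.

*The truncation.* Each $x_j$ is nonnegative with $\|x_j\|_1\le1$, so $\|x_j-[x_j]\|\le\sqrt\xi$. By induction, $\|x_j-W^j\pi\|\le j\sqrt\xi$. Since $L\ge\omega^6$,
$$\|y-f(W)\pi\|\le(2L+1)(3/10)^L\nu^{-1/2}\le\omega^{-3}n_1^{-1/2}.$$

Add the three errors and multiply by $n_1\Lambda/\bar\theta\le C\omega\lambda n_1$. ∎

We now prove the theorem on the intersection of (S.8) with the events of Lemma 5 and Theorem 1(a). By (S.8) and (a.1), all nonempty sets $\mathcal C,\mathcal C'$ satisfy
$$1-\phi(\mathcal C)\le C\Big(\frac{|\mathcal C|}{n_1}+\frac1{\sqrt\lambda}\Big),\qquad |\phi(\mathcal C)-\phi(\mathcal C')|\le\frac{3\operatorname{vol}(\mathcal C\triangle\mathcal C')}{\operatorname{vol}(\mathcal C)}\le C\frac{|\mathcal C\triangle\mathcal C'|}{|\mathcal C|}. \tag{S.10}$$

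**Size selection.** The first bound in (S.10) shows that every admissible $n$ is at least $cn_1/\omega$. Hence step 4 cannot stop while $\nu<n_1$.

Let $n_1\le\nu\le4\omega^2n_1$. The set $\{u:(n_1\Lambda/\bar\theta)y_u>td_u\}$ is an initial segment $\mathcal C_{n^\circ}$ of the ranking. Since $Z_u\ge c\lambda$ for all $u$, Lemma 5 gives
$$|\mathcal C_{n^\circ}\triangle I|\le C\omega^{-4}n_1 . \tag{S.11}$$
For $V\subseteq I$ with $|V|\ge cn_1/\omega$, (S.1) and (S.8) give
$$1-\phi(V)=\frac\gamma{n_1}\sum_{v\in V}\theta_v+O(\omega^2/\sqrt\lambda).$$
Together with (S.10) and (S.11), this yields
$$1-\phi(\mathcal C_n)=\frac\gamma{n_1}\sum_{v\in\mathcal C_n\cap I}\theta_v+O(\omega^{-3})\qquad\text{for }cn_1/\omega\le n\le n^\circ .$$
If $m=\lfloor(1+1/\omega)n\rfloor\le n^\circ$, the main term increases by at least $c\omega^{-2}$ from $n$ to $m$, so $n$ is not admissible. Every admissible size is therefore at least $(1-o(1))n_1$.

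Next let $n^*$ minimize $\phi(\mathcal C_m)$ over the sizes $m\le(1+r/2)n_1$ in the list. These sets are nested with $\mathcal C_{n^\circ}$, so by (S.11) each has at most $rn_1$ nodes outside $I$. By (3) and (S.10),
$$c\,|\mathcal C_{n^*}\triangle I|/n_1\le\phi(\mathcal C_{n^*})-\phi(I)\le\phi(\mathcal C_{n^\circ})-\phi(I)\le C\omega^{-4}.$$
Thus $n^*=(1+o(1))n_1$ and $\phi(\mathcal C_{n^*})\le1-\delta+o(1)$. Since $(1+1/\omega)n^*\le(1+r/2)n_1$, the size $n^*$ is admissible.

The smallest admissible size is therefore $(1+o(1))n_1$, and step 4 stops no later than the first $\nu\ge2\omega^2n_1$. By (S.11), the selected set has $|\mathcal C\triangle I|=o(n_1)$.

**Refinement.** Suppose that $k=|\mathcal C\triangle I|=o(n_1)$, and put $x=\mathbf 1_{\mathcal C}-\mathbf 1_I$. By (a.1), $|(\bar Ax)_u|\le M\mu k/n_1=o(\lambda)$. Using also (S.10), we have uniformly in $u$
$$\sigma_u\{2A(u,\mathcal C)-(1-\phi(\mathcal C))d_u\}=\Delta_u+2\sigma_u(Ex)_u+o(\lambda).$$
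Step 5 can thus misplace $u$ only if $|(Ex)_u|\ge c\lambda$. Since $\|Ex\|^2\le C\lambda k$, at most $Ck/\lambda\le k/2$ nodes are misplaced. The iteration reaches $I$ in $O(\log n_1)$ rounds and stays there.

Since every $Z_u$ is positive, the output ranking lists $I$ first. The claimed inequality then follows from (3).

**Running time.** For all $\nu\le4\omega^2n_1$, we have $L\le\omega^{-1}\log\nu+\omega^6=o(\log n_1)$, so $1/\xi\le n_1^{1+o(1)}$. Each $[x_j]$ has at most $1/\xi$ nonzero entries, so step 3 costs $O(L\lambda/\xi)$. Step 4 needs conductance values only up to size $2\nu/\omega^2$, at cost $O(\lambda n_1)$. Each round of step 5 examines only $\mathcal C$ and its neighbors, and also costs $O(\lambda n_1)$. Since $\lambda\le n_1/\delta$, sorting, set lookups, expanding $f$ and doubling $\nu$ add only factors polynomial in $\log n_1$. The total is $\lambda n_1^{1+o(1)}$. ∎
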